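# A Root-Counting Proof of Interactive Byzantine-Resilient Gradient Coding for Regular Data Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Jain, Maßny, Hofmeister, Yaakobi, and Bitar on Byzantine-resilient gradient coding. Suppose that at most $s$ of $n$ workers are malicious, that each of $p$ samples is assigned to exactly $s+u$ workers with $1\le u\le s+1$, and that the gradients are vectors over a field with at least $n$ elements. The theorem states that their scheme recovers the exact full gradient with at most $s+1-u$ local computations and at most $(n-s-u+2)(s+1-u)\lceil\log_2p\rceil$ symbols from the workers beyond the initial responses. We prove these bounds for the same scheme. The only algebra needed is polynomial interpolation, and one count of honest workers justifies both ways in which the scheme can stop.

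## I. Introduction

In distributed gradient descent, a *main node* hands subsets of the training data to *workers* and adds up the gradients they return. A single malicious worker can change this sum arbitrarily [1]. Gradient coding [2] protects the sum by assigning every sample to several workers. With $2s+1$ copies of each sample, error correction removes the effect of $s$ malicious workers [3].

Hofmeister et al. [4], [5] showed that $s+1$ copies suffice for fractional repetition assignments if the main node may question the workers and compute a few gradients itself. Jain et al. [6] extended this result to all regular assignments. Their scheme compares the gradients decoded from overlapping groups of workers. The hard part of their analysis is to show that the groups cannot all agree on a wrong value. It uses the explicit inverse of a Vandermonde matrix, a pivot analysis that depends on where the malicious workers sit, and a Cauchy-like determinant.

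Rajesh et al. [7] studied the related problem of recovering every individual result. The work closest to ours is by Wüllner et al. [8], who replace the group comparisons by parity checks. Their analysis avoids the determinant, and their scheme has a better bound on local computations. It relies on nested MDS codes, and on a parity-check matrix and a reconstruction vector for each punctured code. Its communication bound has a factor $n$ where [6] has $n-\rho+2$, with $\rho$ the replication factor.

In this work, we prove [6, Theorem 1] for its original scheme and with its original bounds. The key observation is that each group interpolates a polynomial of degree at most $r=n-\rho$ and reports its coefficient of $x^r$. Since the groups share $r$ workers, *groups that report the same gradient have interpolated the same polynomial*. It then suffices to find $r+1$ honest responses on that polynomial. The same count covers the final error-correction step.

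The scheme is due to [6], and the tools we apply to it are known. Products that vanish at the workers lacking a sample are used for gradient coding in [9], [10], and for arbitrary assignments in [11]. Accepting a polynomial because enough of its points must be honest is standard in secure computation [12]. The binary search comes from [4], [6] and has a precursor in refereed delegation [13]. Our argument for that step is the linearity argument of [6] and [8, Lemma 1]. Our contribution is the shorter analysis, which uses no result of these papers as a black box.

## II. Problem Setting

*Notation:* We write $[a]=\{1,\dots,a\}$. Vectors and matrices are bold, and sets are calligraphic. The field $\mathbb F$ has at least $n$ elements, which covers all fields allowed in [6].

Each sample $i\in[p]$ has a *partial gradient* $\mathbf g_i\in\mathbb F^d$. The main node wants the *full gradient* $\mathbf g=\sum_{i=1}^p\mathbf g_i$. Worker $j\in[n]$ holds sample $i$ if $\mathbf A_{j,i}=1$, where $\mathbf A\in\{0,1\}^{n\times p}$ is the data assignment. At most $s<n$ workers are malicious and may send arbitrary values. The others are honest.

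**Definition 1** ($s$-BGC scheme [4], [6]). In a Byzantine-resilient gradient coding scheme, each worker first sends an *initial response*, its symbol of an erasure-correcting gradient code. The main node may then adaptively ask workers for functions of the partial gradients they hold, and may compute partial gradients locally. The scheme is an *$s$-BGC scheme* if the main node outputs $\mathbf g$ whenever at most $s$ workers are malicious.

**Definition 2** (Figures of merit [4], [6]). A scheme is measured by

- the number $c$ of **local computations** of partial gradients;
- the **replication factor** $\rho$, the average number of workers holding a sample;
- the **communication overhead** $\kappa$, the number of symbols of $\mathbb F$ that the workers send after their initial responses.

Both $c$ and $\kappa$ are taken in the worst case. As in [6], we consider the set $\mathcal R_\rho$ of *regular* assignments, in which every sample is held by exactly $\rho$ workers and every worker holds a sample.

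## III. Scheme Construction for Regular Assignments

Let $\rho=s+u$ and $r=n-(s+u)$. We describe the scheme of [6] in terms of polynomials. Appendix A checks that this description agrees with the matrices used there.

We begin with an example over $\mathbb R$ with $n=p=3$ and $s=u=r=d=1$. Workers $1,2,3$ hold the samples $\{1,2\}$, $\{2,3\}$, $\{1,3\}$. Worker $j$ can evaluate the line
$$g_1(x-2)+g_2(x-3)+g_3(x-1)$$
at $x=j$, and the slope of this line is the full gradient. If the three responses are collinear, their line is correct, because two of them are honest.

Now let $(g_1,g_2,g_3)=(1,2,3)$, and suppose that the main node receives $(-5,1,8)$ instead of $(-5,1,7)$. It asks for the contribution of samples $1$ and $2$ and receives, say, the collinear values $(-5,-2,1)$. Subtraction leaves the claims $(0,3,7)$ for sample $3$, which are not collinear. Computing $g_3$ shows that they should be $(0,3,6)$. This exposes worker $3$, and the other two workers give the slope $6$.

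The general statement is as follows.

**Theorem 1** ([6, Theorem 1]). *Let $|\mathbb F|\ge n$, $1\le u\le s+1$, $\rho=s+u$, and $r=n-\rho$. For every $\mathbf A\in\mathcal R_\rho$, the scheme below is an $s$-BGC scheme with replication factor $\rho$ and*
$$c\le s+1-u,\qquad \kappa\le(r+2)(s+1-u)\lceil\log_2p\rceil .$$

### A. Construction of the Encoding Polynomials

From now on, *polynomial* means a polynomial of degree at most $r$ with coefficients in $\mathbb F^d$ or $\mathbb F$. We write $\operatorname{top}(Q)$ for the coefficient of $x^r$ in $Q$, which may be zero. By Lagrange interpolation, any values at $r+1$ distinct points lie on a polynomial, which depends linearly on these values. We also use the following fact.

> **(R)** Two polynomials are equal if they agree at $r+1$ points, or if they agree at $r$ points and have the same top coefficient.

Indeed, in either case a nonzero coordinate of their difference would have more roots than its degree.

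Fix distinct $\omega_1,\dots,\omega_n\in\mathbb F$. For $i\in[p]$ and $\mathcal S\subseteq[p]$, define
$$f_i(x)=\prod_{j:\,\mathbf A_{j,i}=0}(x-\omega_j),\qquad P_{\mathcal S}(x)=\sum_{i\in\mathcal S}\mathbf g_i f_i(x),\qquad P=P_{[p]}. \tag{1}$$
Worker $j$ can compute $P_{\mathcal S}(\omega_j)$, since $f_i(\omega_j)=0$ for every sample $i$ that it lacks. Every $f_i$ is monic of degree $r$, so $\operatorname{top}(P)=\mathbf g$.

### B. Workers' Responses and Group Comparisons

The initial response requested from worker $j$ is $P(\omega_j)$. Any $r+1$ correct responses determine $P$ and hence $\mathbf g$, so this is an erasure-correcting gradient code. We say that a polynomial $Q$ *fits* worker $j$ if $Q(\omega_j)$ equals the initial response actually received from $j$.

The main node works in rounds $t=1,2,\dots$ and eliminates workers along the way. Let $s_t$ be $s$ minus the number of workers eliminated before round $t$. Then $r+u+s_t$ workers remain. Round $t$ has three steps.

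1. If $s_t\le u-1$, choose a polynomial $Q$ that fits as many remaining workers as possible. Output $\operatorname{top}(Q)$ and stop.
2. Otherwise, choose distinct remaining workers $j_1,\dots,j_{r+s_t+1}$ and form the groups
$$\mathcal G_k=\{j_1,\dots,j_r\}\cup\{j_{r+k}\},\qquad k\in[s_t+1].$$
Let $Q_k$ be the polynomial that fits all workers of $\mathcal G_k$. If all values $\operatorname{top}(Q_k)$ are equal, output this value and stop.
3. Otherwise, run the elimination tournament of Section III-C on two groups with different values, and go to round $t+1$.

**Lemma 1.** *If only malicious workers have been eliminated, then any output of step 1 or step 2 equals $\mathbf g$.*

*Proof.* In both steps, the output is the top coefficient of a polynomial $Q$ that fits at least $r+s_t+1$ remaining workers:

- In step 1, $P$ fits all honest workers, so $Q$ fits at least $n-s=r+u\ge r+s_t+1$ remaining workers.
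- In step 2, the $Q_k$ agree at $r$ points and have the same top coefficient. By (R), they are one polynomial $Q$, which fits all $r+s_t+1$ chosen workers.

At most $s_t$ remaining workers are malicious, so $Q$ fits $r+1$ honest workers. By (R), $Q=P$. ∎

### C. Elimination Tournament

Let $\mathcal G$ and $\mathcal G'$ be the two groups from step 3. Their union $\mathcal T$ has $r+2$ workers. Fix one of the $d$ coordinates in which the two groups' values differ. In this subsection, all gradients and responses are restricted to that coordinate.

For $\mathbf y\in\mathbb F^{\mathcal T}$, interpolate $\mathbf y$ once on $\mathcal G$ and once on $\mathcal G'$. Let $\Delta(\mathbf y)$ be the difference of the two top coefficients. The map $\Delta$ is linear. The correct responses $\mathbf z^{\mathcal S}=(P_{\mathcal S}(\omega_j))_{j\in\mathcal T}$ satisfy $\Delta(\mathbf z^{\mathcal S})=0$, because both interpolations return $P_{\mathcal S}$.

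The main node keeps a set $\mathcal S$ of samples and a vector $\mathbf y$ of claims about $\mathbf z^{\mathcal S}$. It starts with $\mathcal S=[p]$ and the initial responses. While $|\mathcal S|>1$, it plays a *match*:

- Split $\mathcal S$ into halves $\mathcal S'$ and $\mathcal S''$ whose sizes differ by at most one.
- Ask the workers in $\mathcal T$ for $\mathbf z^{\mathcal S'}$, call the answer $\mathbf y'$, and set $\mathbf y''=\mathbf y-\mathbf y'$.
- Continue with one of $(\mathcal S',\mathbf y')$ and $(\mathcal S'',\mathbf y'')$ whose vector has nonzero $\Delta$.

When $\mathcal S=\{i\}$, the main node computes $\mathbf g_i$ locally and thereby learns $\mathbf z^{\{i\}}$. It eliminates every $j\in\mathcal T$ with $y_j\ne z_j^{\{i\}}$.

**Lemma 2.** *The tournament is well defined. It eliminates at least one worker and no honest worker.*

*Proof.* At the start, $\Delta(\mathbf y)\ne0$, and $y_j=z_j^{\mathcal S}$ for every honest $j\in\mathcal T$. Each match can keep the first property because $\Delta(\mathbf y')+\Delta(\mathbf y'')=\Delta(\mathbf y)$. It keeps the second because $\mathbf z^{\mathcal S''}=\mathbf z^{\mathcal S}-\mathbf z^{\mathcal S'}$. At the end, the first property gives $\mathbf y\ne\mathbf z^{\{i\}}$, and the second shows that these vectors differ only at malicious workers. ∎

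### D. Proof of Theorem 1

By Lemma 2, only malicious workers are eliminated, and each tournament lowers $s_t$ by at least one. Since $s_1=s$ and a tournament requires $s_t\ge u$, the scheme stops after at most $s+1-u$ tournaments. By Lemma 1, it outputs $\mathbf g$.

Each tournament uses one local computation and at most $\lceil\log_2p\rceil$ matches. In each match, $r+2$ workers send one symbol each. This gives the bounds on $c$ and $\kappa$. The replication factor is $\rho$ because $\mathbf A\in\mathcal R_\rho$. ∎

## IV. Analysis and Discussion

We now compare the proof with the earlier ones and show that it also accommodates the reduction in local computations obtained in [8].

### A. Comparison with Earlier Proofs

| Task | Jain et al. [6] | Wüllner et al. [8] | This work |
|---|---|---|---|
| Constructing the code | A linear system per sample | Nested MDS codes and a linear system per sample | The product in (1) |
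| Decoding when no conflict is seen | Vandermonde inverse, pivot analysis, Cauchy-like determinant | Minimum distance, parity-check matrix, and reconstruction vector of each punctured code | The count in Lemma 1 |
| Decoding when $s_t<u$ | Error correction in a punctured MDS code | Error correction in the punctured code | The same count |
| Ending a tournament | Comparison of claimed gradients | A separate case for nonzero claims on unassigned samples, then comparison of claimed gradients | The test $y_j\ne z_j^{\{i\}}$ |
| Symbols per match | $r+2$ | Up to $n$ | $r+2$ |

The determinant arises in [6] because each group is represented only by its decoded gradient. One must then exclude every error pattern that shifts all these gradients equally. Keeping the whole interpolating polynomial makes the positions and values of the errors irrelevant.

Fact (R) is the Reed–Solomon case of the distance property used in [8], whose framework covers other gradient codes as well. Theorem 1 does not need that generality. Since the gradient is a coefficient of one fixed polynomial, nothing has to be proved about the code left after an elimination.

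### B. Figures of Merit

The scheme of [8] needs only $\lfloor s/u\rfloor$ local computations, because it lets the holders of a disputed sample vote. This voting rule also appears in [5] and [7, Remark 2]. It can be added at the end of our tournament without changing the rest of the proof.

**Corollary 1.** *Under the assumptions of Theorem 1, every $\mathbf A\in\mathcal R_\rho$ admits an $s$-BGC scheme with*
$$c\le\lfloor s/u\rfloor,\qquad \kappa\le(s+1-u)\big((r+2)\lceil\log_2p\rceil+\rho-2\big).$$

The proof is in Appendix B. For $p\ge2$, the cost per tournament is at most the $n\lceil\log_2p\rceil$ symbols allowed in [8], since $n=(r+2)+(\rho-2)$. As in [6], we do not count messages from the main node to the workers or treat numerical stability over $\mathbb R$ and $\mathbb C$. The lower bound on the number of groups in [6, Theorem 2] is a separate result that we neither use nor reprove.

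## Appendix

### A. Agreement with the Matrix Description

In [6], the scheme is defined through the Vandermonde matrix $\mathbf F$ with columns $(1,\omega_j,\dots,\omega_j^r)^{\mathsf T}$. Multiplying a row of coefficients by $\mathbf F$ evaluates the corresponding polynomial at $\omega_1,\dots,\omega_n$.

*Encoding.* To request $\sum_i a_i\mathbf g_i$, the scheme gives sample $i$ the encoding row $(\mathbf q_i^{\mathsf T}\mid a_i)\mathbf F$, where $\mathbf q_i$ is chosen to make the row vanish at the $r$ workers lacking sample $i$. The corresponding polynomial has top coefficient $a_i$ and vanishes at the roots of $f_i$. By (R), it equals $a_if_i$. When $(a_i)$ is the indicator vector of $\mathcal S$, worker $j$ is therefore asked for $P_{\mathcal S}(\omega_j)$.

*Decoding.* The responses of $\mathcal G_k$ are multiplied by $\mathbf F_{\cdot,\mathcal G_k}^{-1}(0,\dots,0,1)^{\mathsf T}$, where $\mathbf F_{\cdot,\mathcal G_k}$ consists of the columns indexed by $\mathcal G_k$. The first factor interpolates, and the second extracts the top coefficient. The result is $\operatorname{top}(Q_k)$.

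*Protocol.* Step 1 is nearest-codeword decoding of the code generated by $\mathbf F$ on the remaining workers. The groups of step 2 are those of [6, Eq. (3)]. The sets $\mathcal S$ are the nodes of the match tree in [6], and $\Delta(\mathbf y)\ne0$ says that the two groups disagree at the current node.

### B. Proof of Corollary 1

When a tournament reaches $\mathcal S=\{i\}$, the main node postpones the local computation. It asks every remaining holder $j\notin\mathcal T$ of sample $i$ for a claim $y_j$ about $P_{\{i\}}(\omega_j)$ in the fixed coordinate. Only $r$ workers lack sample $i$, so $\mathcal T$ contains at least two holders. The request thus costs at most $\rho-2$ symbols.

For each remaining holder $j$, we have $f_i(\omega_j)\ne0$, and we count $y_j/f_i(\omega_j)$ as its vote for the fixed coordinate of $\mathbf g_i$. By induction over the rounds, no honest worker has been eliminated, so the true value receives at least $\rho-s=u$ votes. If only one value receives at least $u$ votes, the main node accepts it. Otherwise, it computes $\mathbf g_i$ locally. In both cases it learns the true value and eliminates every worker with a wrong claim, inside or outside $\mathcal T$.

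The conclusion of Lemma 2 still holds. As in Section III-D, the scheme therefore outputs $\mathbf g$ after at most $s+1-u$ tournaments, which gives the bound on $\kappa$. A local computation occurs only when some false value has at least $u$ votes, and it then eliminates at least $u$ malicious workers. Hence $c\le\lfloor s/u\rfloor$. ∎
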